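# A Short Analysis of Convex Exploration for Causal Contextual Bandits with Adaptive Context

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal contextual bandit with adaptive context, a first intervention leads to a random context, where a second intervention earns a reward. Madhavan, Maiti, Sinha and Barman (2024) bound the simple regret of their algorithm ConvExplore through an instance-dependent parameter $\lambda$. We give a short, self-contained proof of this bound. The idea is to measure errors after taking square roots. One lemma then controls the transition probabilities, the causal thresholds and the rewards, and it needs only the Chernoff bound. The proof covers all identifiable semi-Markovian graphs, with absolute constants. It also removes the smallest transition probability $p_+$ from the regret, and improves the dependence of the required budget on $p_+$ from $p_+^{-3}$ to $p_+^{-1}$.

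## 1 Introduction

Causal bandits, introduced by Lattimore et al. (2016), are bandit problems whose arms are interventions on a known causal graph. One passive observation of the graph carries information about many arms. A learner can therefore observe first, and then intervene only where observation was uninformative. The resulting simple regret depends on a *causal observational threshold* $m$, which can be far smaller than the number $N$ of arms.

Madhavan et al. (2024) study a two-stage version, with one causal graph at a start state and one at each of $k$ contexts. Their algorithm ConvExplore chooses its first-stage interventions by solving a convex program. Their main result (Theorem 1) states that

$$
\mathrm{Regret}_T=O\left(\sqrt{\max\Big\{\frac{\lambda}{T},\frac{m_0}{Tp_+}\Big\}\log (NT)}\right)
\quad\text{for}\quad T\ge T_0=O\left(\frac{N\max_i m_i}{p_+^3}\log(NT)\right). \tag{1}
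$$

Their proof uses five good events, ten lemmas and two corollaries. It has a separate tool for each kind of estimate: Devroye's multinomial inequality for transitions, Lemma 8 of Lattimore et al. (2016) for thresholds, and Hoeffding's inequality for rewards. We show that one estimate does all three jobs.

**Motivating Example:** A help desk chooses an intake form, which sends a customer to one of several queues, and then chooses a response. Suppose a queue is reached with probability $p$. To plan its experiments, the desk needs $p$ within a constant *factor*. To choose a policy, it needs small *additive* errors. After $s$ trials, the square root of the empirical frequency is within about $s^{-1/2}$ of $\sqrt p$, whatever $p$ is. This one statement supplies both kinds of accuracy. It also controls the threshold, because $m^{-1/2}$ turns out to be a 1-Lipschitz function of square roots of probabilities.

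### 1.1 Our Contributions

**1.** We derive (1), for the same algorithm, from one lemma about a single context (Lemma 2). No multinomial inequality is needed, and a three-line Lipschitz argument replaces the imported lemma on thresholds.

**2.** The shorter proof gives a stronger result: regret $O(\sqrt{(\lambda+m_0)\log(NT)/T})$, with $p_+$ in place of $p_+^3$ in the budget (Theorem 1).

**3.** The proof handles confounding. The original analysis counts an observation of $X_j=x$ as a sample of $do(X_j=x)$. This is valid for parallel graphs, whose variables are independent, but not for general graphs. On the square-root scale, the required reweighting takes only a few more lines.

**4.** We settle an ambiguity in the statement. Madhavan et al. take their threshold from Maiti et al. (2022), but print a formula with conditional probabilities where the cited definition has joint ones. The two agree on parallel graphs. We use the cited definition, and prove that under the printed formula no algorithm satisfies (1) (Theorem 2). The proof of Theorem 1 does not use this result.

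### 1.2 Additional Related Work

| Description | Reference |
|---|---|
| Observing before intervening, on parallel graphs | Lattimore et al. (2016) |
| Identification of atomic interventions | Tian and Pearl (2002) |
| Learning atomic interventions from finitely many observations | Bhattacharyya et al. (2020) |
| Threshold and simple regret with hidden confounders | Maiti et al. (2022) |
| ConvExplore and the parameter $\lambda$ | Madhavan et al. (2021; 2024) |
| Simple regret when the learner can select the context | Shahverdikondori et al. (2026) |
| Best-arm identification with a post-action context | Abouei et al. (2026) |

The only earlier proof of (1) that we know is that of Madhavan et al. (2024). The same five-event argument appears in their 2021 paper on parallel graphs. The two papers from 2026 study different models.

We keep the outline of Madhavan et al.: compare the estimated convex program with the true one, and split the regret into transition and reward errors. The square-root form of the Chernoff bound goes back to Okamoto (1959), and the identification formula is due to Tian and Pearl (2002). We include proofs of both. Testing the transition error against the fixed optimal value vector is a standard device in reinforcement learning; see Azar et al. (2017). Theorem 2 combines the curse-of-dimensionality idea of Robins and Ritov (1997) with the bandit lower bound of Auer et al. (1995).

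## 2 Notations and Preliminaries

Every round begins at context $0$. The learner intervenes there, moves to a random context $i\in[k]$, intervenes again, and receives a reward in $\{0,1\}$. Each visit to a context uses fresh randomness.

**Assumptions on the Causal Graph:** Each context has a known acyclic graph with observed binary variables $X_1,\dots,X_n$. Hidden variables are independent roots with at most two children, all observed. The *outcome* of a visit is drawn from a distribution that depends on $X_1,\dots,X_n$. At context $0$ the outcome is the next context, and elsewhere it is the reward.

Join two observed variables if they share a hidden parent. The connected component $S_j$ of $X_j$ is its *c-component*, and $c_j=|S_j|$. The identifiability assumption is that $S_j$ contains no child of $X_j$.

**Interventions:** Each context offers the $N=2n+1$ interventions $do()$ and $do(X_j=x)$. The mean reward of intervention $b$ at context $i$ is $R_{bi}$.

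**Causal Observational Threshold:** Let $W_j$ consist of $S_j$ and the observed parents of its members. Following Maiti et al. (2022), set

$$
q_j=\min_w \mathbb P\{W_j=w\mid do()\},\qquad
m=\min\Big\{\tau\ge2:\ \big|\{j: q_j^{c_j}<1/\tau\}\big|\le\tau\Big\}, \tag{2}
$$

where $\tau$ is real. Then $2\le m\le N$. We write $m_i$ for the threshold at context $i$.

**Transitions at Context 0:** Intervention $a$ leads to context $i$ with probability $P_{ai}$. The least positive entry of $P$ is $p_+$. We discard unreachable contexts. The entries of $P$ sum to $N$, so $k\le N/p_+$.

**Policy and Simple Regret:** A policy $\pi$ selects an intervention at every context, and its value is $\mu(\pi)=\sum_iP_{\pi(0)i}R_{\pi(i)i}$. A learner that returns $\widehat\pi$ after $T$ rounds has $\mathrm{Regret}_T=\max_\pi\mu(\pi)-\mathbb E\,\mu(\widehat\pi)$.

Logarithms are natural, and all implied constants are absolute.

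## 3 Main Algorithm and its Analysis

A *frequency vector* is a probability distribution $f$ on the interventions at context $0$. Let $u$ be the uniform one. Define

$$
F(f)=\max_a\sum_{i\in[k]}P_{ai}\sqrt{\frac{m_i}{(P^\top f)_i}},\qquad \lambda=\min_fF(f)^2,
$$

with $F(f)=\infty$ if some $(P^\top f)_i$ is zero. A *sweep* of length $B$ with frequencies $g$ performs each intervention $a$ at context $0$ exactly $\lfloor Bg_a\rfloor$ times.

The three subroutines of ConvExplore (Algorithms 2–4 of Madhavan et al., 2024) all use one routine, which we call Estimate. Its first half observes a context and estimates the threshold. Its second half performs the interventions for which observation was uninformative. Appendix A gives the details.

> **Algorithm 1: ConvExplore**
>
> 1. Run Estimate at context $0$, with $\lfloor T/6\rfloor$ rounds in each half, to obtain $\widehat P$. Let $\tilde f$ maximize $\min_i(\widehat P^\top f)_i$.
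> 2. Make a sweep of length $T/3$ with frequencies $(\tilde f+u)/2$. At each context $i\in[k]$, run the first half of Estimate to obtain $\widehat m_i$.
> 3. Let $\widehat f$ minimize $\widehat F$, the function $F$ computed from $\widehat P$ and the $\widehat m_i$. Make two sweeps of length $T/6$ with frequencies $(\widehat f+\tilde f+u)/3$. At each context $i\in[k]$, use them as the two halves of a new run of Estimate, to obtain the $\widehat R_{bi}$.
> 4. Put $\widehat v_i=\max_b\widehat R_{bi}$. Return $\widehat\pi(i)\in\arg\max_b\widehat R_{bi}$ and $\widehat\pi(0)\in\arg\max_a(\widehat P\widehat v)_a$.

If a step is undefined, for example because a context was never visited, the algorithm makes an arbitrary choice.

**Theorem 1.** There is an absolute constant $C$ such that, whenever $T\ge C\,N\max_{i\in[k]}m_i\,\log(NT)/p_+$, ConvExplore satisfies

$$
\mathrm{Regret}_T=O\left(\sqrt{\frac{(\lambda+m_0)\log(NT)}{T}}\right).
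$$

Since $p_+\le1$, this implies (1). The proof is in Appendices B and C.

## 4 Analysis of the Lower Bound

The formula printed by Madhavan et al. (2024) replaces $q_j$ in (2) by $\min_{x,z}\mathbb P\{X_j=x\mid \mathrm{Parents}(X_j)=z\}$. Call the resulting quantity the *conditional threshold*. It cannot be the parameter in (1).

**Theorem 2.** Let $n$ be even and sufficiently large, and let $T=n^2$. For every algorithm there is an instance on which $\mathrm{Regret}_T=\Omega(\sqrt{n/T})$, although the instance has no hidden variables, $k=1$, $p_+=1$, and both conditional thresholds are at most $4$.

With conditional thresholds, these instances would have $\lambda\le4$ and $T\ge T_0$. So (1) would promise regret $O(\sqrt{\log n/T})$. Appendix D contains the proof.

## 5 Conclusions

The regret bound for ConvExplore follows from one estimate at one context, once errors are measured between square roots. The minimum transition probability enters only the required budget. We leave open whether it can be removed there as well.

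## A Algorithms in Detail

Fix a context and a function $Y\in[0,1]$ of its outcome. The routine estimates $\mu_a=\mathbb E[Y\mid a]$ for every intervention $a$. For $\widehat R$, take $Y$ to be the reward. For column $i$ of $\widehat P$, take $Y$ to be the indicator of moving to context $i$.

Madhavan et al. prescribe empirical estimates but give no formula for general graphs. We insert empirical frequencies into the identification formula of Tian and Pearl. Suppose $q_j>0$. List $W_j=(V_1,\dots,V_d)$ in topological order, and let $p$ be its law under $do()$. Write $\bar w$ for $w$ with its $X_j$ coordinate flipped. For $a=do(X_j=x)$, put

$$
Q(w)=\prod_{t:\,V_t\in S_j}p(w_t\mid w_1,\dots,w_{t-1}),\qquad
\rho_a(w)=\mathbf 1\{w_{X_j}=x\}\Big(1+\frac{Q(\bar w)}{Q(w)}\Big). \tag{3}
$$

> **Algorithm 2: Estimate**
>
> *First half.* Perform $do()$ on every visit. Compute $\widehat q_j$ and $\widehat m$ from (2), using the empirical distribution. Call $X_j$ *rare* if $\widehat q_j^{\,c_j}<1/\widehat m$. Let $\widehat\mu_{do()}$ be the average of $Y$. If $a$ sets a variable $X_j$ that is not rare, let $\widehat\mu_a$ be the average of $Y\widehat\rho_a(W_j)$, where $\widehat\rho_a$ is (3) for the empirical distribution.
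>
> *Second half.* Cycle through the at most $2\widehat m$ interventions on rare variables. For each such $a$, let $\widehat\mu_a$ be the average of $Y$ over its own visits.

On a parallel graph, the weighted average is simply the mean of $Y$ over the observations with $X_j=x$. On every graph, the choices made by Estimate do not depend on $Y$, and its output is linear in $Y$.

## B Proof of Theorem 1

Put $L=3\log(NT)$. Call a sum $Z$ of independent $[0,1]$-valued variables *typical* if $|\sqrt Z-\sqrt{\mathbb EZ}|\le\sqrt L$. The next two lemmas are proved in Appendix C.

**Lemma 1.** Such a sum is typical with probability at least $1-2e^{-L}$.

**Lemma 2.** Run Estimate at a context with threshold $m$. Suppose that each half has a fixed number of visits between $s$ and $T$, and that $\delta:=\sqrt{mL/s}\le1/4$. With probability at least $1-4NTe^{-L}$:

- (a) $m/2\le\widehat m\le2m$. This part needs only the first half.
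- (b) For every $a$, we have $|\sqrt{\widehat\mu_a}-\sqrt{\mu_a}|=O(\delta)$, and hence $|\widehat\mu_a-\mu_a|=O(\delta)$. Also, $\widehat\mu_a=0$ if $\mu_a=0$.

*Proof of Theorem 1.* We apply the lemmas $O(k)$ times. Since $k\le N/p_+\le T$, the total failure probability is $O(kNTe^{-L})=O(1/T)$. This adds $O(1/T)$ to the regret, so assume that every application succeeds.

**Visits.** Each sweep has length at least $T/6$ and frequencies $g\ge u/3$. So it performs each $a$ at least $Tg_a/12$ times. Its expected number of visits to context $i$ is then at least $4s_i$, where, for $C$ large,

$$
s_i:=\frac{T(P^\top g)_i}{48}\ge\frac{Tp_+}{144N}\ge16m_iL .
$$

By Lemma 1, the sweep visits $i$ at least $(2\sqrt{s_i}-\sqrt L)^2\ge s_i$ times.

In Steps 2 and 3, the frequencies are fixed before the step begins. Condition on the earlier steps and on the contexts reached in the current step. This fixes the visit counts and leaves the draws inside those contexts fresh. Hence Lemma 2 applies at context $i$ with $s=s_i$.

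**The convex program.** At context $0$ we have $\delta=O(\sqrt{m_0L/T})=O(\sqrt{p_+/C})$, because $m_0\le N$. For $C$ large, Lemma 2(b) gives $|\sqrt{\widehat P_{ai}}-\sqrt{P_{ai}}|\le\sqrt{p_+}/4$, and zero entries are estimated exactly. Thus $P/2\le\widehat P\le2P$.

Lemma 2(a) gives $m_i/2\le\widehat m_i\le2m_i$. So $F/4\le\widehat F\le4F$ everywhere, and therefore $F(\widehat f)\le16\sqrt\lambda$.

**Regret.** Let $v_i=\max_bR_{bi}$ and $e_i=\max_b|\widehat R_{bi}-R_{bi}|$. In Step 3 we have $g\ge\widehat f/3$, so Lemma 2(b) gives

$$
e_i=O\left(\sqrt{\frac{m_iL}{T(P^\top\widehat f)_i}}\right),\qquad
\|Pe\|_\infty=O\big(F(\widehat f)\sqrt{L/T}\big)=O\big(\sqrt{\lambda L/T}\big).
$$

By linearity, $\widehat Pv$ is the output of Step 1 for $Y=v_{\text{next context}}$. One more application of Lemma 2(b) gives $\|(\widehat P-P)v\|_\infty=O(\sqrt{m_0L/T})$.

Maximizing an estimate loses at most twice its largest error. Apply this at context $0$ and at each context $i$, and then use $|\widehat v-v|\le e$ and $\widehat P\le2P$:

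$$
\begin{aligned}
\max_\pi\mu(\pi)-\mu(\widehat\pi)
&\le2\|\widehat P\widehat v-Pv\|_\infty+2\|Pe\|_\infty\\
&\le2\|(\widehat P-P)v\|_\infty+6\|Pe\|_\infty
=O\big(\sqrt{(\lambda+m_0)L/T}\big).\qquad\blacksquare
\end{aligned}
$$

## C Bounding the Error at One Context

### C.1 Two classical facts

*Proof of Lemma 1.* Let $\nu=\mathbb EZ$; the case $\nu=0$ is trivial. By convexity and independence, $\mathbb Ee^{tZ}\le\exp(\nu(e^t-1))$ for all real $t$. Given $z>0$, choose $e^t=\sqrt{z/\nu}$. Markov's inequality and $t\ge1-e^{-t}$ bound the tail beyond $z$ by

$$
\exp\big(\nu(e^t-1)-tz\big)\le\exp\big(-(\sqrt z-\sqrt\nu)^2\big).
$$

Take $\sqrt z=\sqrt\nu\pm\sqrt L$. The lower deviation is possible only if $\nu>L$. ∎

**Lemma 3 (Tian and Pearl, 2002).** If $q_j>0$ and $a=do(X_j=x)$, then $\mu_a=\mathbb E[Y\rho_a(W_j)\mid do()]$.

*Proof.* Write each observed variable, and the outcome, as a function of its parents and a private noise. Let $\xi$ collect the hidden parents and noises of the members of $S_j$. Let $\eta$ collect all other hidden variables and noises. Then $\xi$ and $\eta$ are independent, and $\xi$ enters no equation outside $S_j$.

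Fix $w$, and substitute it for $W_j$ on the right side of every equation. Let $G_t$ be the event that the equation of $V_t$ then returns $w_t$, and let $Y(w)$ be the resulting value of $Y$. By induction, $\{V_1=w_1,\dots,V_t=w_t\}=G_1\cap\dots\cap G_t$. Also $Y=Y(w)$ when $W_j=w$.

If $V_t\in S_j$, then $G_t$ depends only on $\xi$, because $W_j$ contains the observed parents of $V_t$. The other events $G_t$, and $Y(w)$, depend only on $\eta$, because $W_j$ contains $S_j$. Independence and the chain rule give

$$
Q(w)=\mathbb P\Big\{\bigcap_{V_t\in S_j}G_t\Big\},\qquad
\mathbb E[Y\mathbf 1\{W_j=w\}\mid do()]=Q(w)H(w),
$$

where $H(w)=\mathbb E\big[Y(w)\prod_{V_t\notin S_j}\mathbf 1_{G_t}\big]$.

Now let $w_{X_j}=x$. Intervention $a$ simply deletes the event of $X_j$ from the intersection. Since $S_j$ contains no child of $X_j$, the remaining events of $S_j$ are the same for $w$ and $\bar w$. The two deleted events are complementary. Hence $\mathbb E[Y\mathbf 1\{W_j=w\}\mid a]=(Q(w)+Q(\bar w))H(w)$. Sum over these $w$. ∎

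### C.2 Proof of Lemma 2

Put $\varepsilon=\sqrt{L/s}=\delta m^{-1/2}$. Lemma 3 with $Y=1$ gives $\sum_wp(w)\rho_a(w)=1$, so $0\le q_j\rho_a\le1$. Consider the following sums:

- the first-half count of each value of each $W_j$ that has at most $T$ values;
- the first-half sums of $Y$, and of $q_jY\rho_a(W_j)$ for each $a=do(X_j=x)$ with $q_j>0$;
- conditionally on the first half, the second-half sum of $Y$ for each intervention performed.

There are at most $nT+2N\le2NT$ sums. By Lemma 1, all are typical with probability at least $1-4NTe^{-L}$. Assume that they are.

**The threshold.** We have $|\sqrt{\widehat q_j}-\sqrt{q_j}|\le\varepsilon$ for every $j$. If $W_j$ has at most $T$ values, this follows by taking minima over the typical counts. Otherwise $\widehat q_j=0$ and $q_j<1/T\le\varepsilon^2$.

Both $q_j$ and $\widehat q_j$ are at most $2^{-c_j}$. For every integer $c\ge1$,

$$
cz^{c-1}\le1\qquad\text{when }0\le z\le2^{-c/2}. \tag{4}
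$$

So the numbers $\theta_j=q_j^{c_j/2}$ and $\widehat\theta_j=\widehat q_j^{\,c_j/2}$ also differ by at most $\varepsilon$.

By (2), $m^{-1/2}$ is the largest $z\in(0,2^{-1/2}]$ such that at most $z^{-2}$ of the $\theta_j$ lie strictly below $z$. If $z>\varepsilon$ has this property for one of the lists $\theta,\widehat\theta$, then $z-\varepsilon$ has it for the other. Therefore

$$
|\widehat m^{-1/2}-m^{-1/2}|\le\varepsilon\le\tfrac14m^{-1/2}. \tag{5}
$$

This proves (a).

**Interventions that are performed.** The second half cycles through at most $4m$ interventions, and $s\ge16m$. Each of them, and also $do()$, thus has at least $s/(8m)$ samples. Typicality gives $|\sqrt{\widehat\mu_a}-\sqrt{\mu_a}|\le\sqrt8\,\delta$.

**The other interventions.** Let $a$ set a variable $X_j$ that is not rare. Then $\widehat\theta_j\ge\widehat m^{-1/2}>0$, so $W_j$ has at most $T$ values. By (4) and (5),

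$$
\frac{\sqrt{q_j}}{c_j}\ge\theta_j\ge m^{-1/2}-2\varepsilon\ge\tfrac12m^{-1/2},
\qquad\text{so}\qquad
\frac{\varepsilon}{\sqrt{q_j}}\le\frac{2\delta}{c_j}\le\frac12 .
$$

Let $\widehat p$ be the empirical law of $W_j$. Typicality gives $|\sqrt{\widehat p(w)/p(w)}-1|\le2\delta/c_j$ for all $w$. So $\widehat p$ is within a factor $e^{8\delta/c_j}$ of $p$, and the same holds for their marginals. Since $Q$ is a product of $c_j$ ratios of marginals, $\widehat\rho_a$ is within a factor $e^{32\delta}$ of $\rho_a$.

Consequently $\widehat\mu_a$ is within a factor $e^{32\delta}$ of $\widetilde\mu_a$, the first-half average of $Y\rho_a(W_j)$. By Lemma 3 and typicality,

$$
\big|\sqrt{\widetilde\mu_a}-\sqrt{\mu_a}\big|\le\varepsilon/\sqrt{q_j}\le2\delta .
$$

As $\mu_a\le1$ and $\delta\le1/4$, it follows that $|\sqrt{\widehat\mu_a}-\sqrt{\mu_a}|=O(\delta)$.

Finally, suppose $\mu_a=0$. A nonnegative variable with mean zero vanishes almost surely. Applied to $Y$ under $a$, or to $Y\rho_a(W_j)$ under $do()$, this gives $\widehat\mu_a=0$ in both cases. ∎

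**Remark.** Two variants in the earlier papers are also covered.

- On parallel graphs, one may estimate the more frequent value of a rare variable from observation. Given the observed values of $X_j$, that estimate averages at least $s/2$ independent samples with mean $\mu_a$. Lemma 1 then applies directly.
- Without hidden variables, Maiti et al. keep in $W_j$ only $X_j$ and its parents on back-door paths. Lemma 3 is then the back-door adjustment formula, and the proof of Lemma 2 is unchanged.

## D Lower Bounds

*Proof of Theorem 2.* Write $n=2r$, and code binary values as $\pm1$. Context $0$ consists of independent fair signs and always leads to context $1$.

Context $1$ has independent fair signs $Z_1,\dots,Z_r$, and variables $X_1,\dots,X_r$ that each have all of $Z$ as parents. Independently for each $j$, the variable $X_j$ agrees with

$$
\sigma_j=Z_1Z_2\,h_j(Z_3,\dots,Z_r)
$$

with probability $3/4$, where $h_j$ is a sign-valued function. The reward has all variables as parents, and its conditional mean is

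$$
\tfrac12+\beta(X_J-2\sigma_J),\qquad\beta=\sqrt{r/(8T)}\le\tfrac16 .
$$

Choose $J\in[r]$ and the functions $h_j$ independently and uniformly at random. Given its parents, each $Z_j$ or $X_j$ takes either value with probability at least $1/4$. So the conditional thresholds are at most $4$.

An atomic intervention leaves $Z_1$ or $Z_2$ free. Hence $\sigma_J$ always has mean zero, and so does $X_J$ unless it is set. Thus $do(X_J=1)$ beats every other intervention by at least $\beta$.

In each round, $(Z_3,\dots,Z_r)$ has at least $r-3$ fresh fair coordinates. The probability that this vector ever repeats is at most $T^22^{3-r}=o(1)$. Until it repeats, the $\sigma_j$ are fresh fair signs. At a cost of $o(1)$ in total variation, we may therefore assume that they are redrawn in every round.

In this modified process, the observed variables that are not set are independent fair signs. If $X_J$ is not set, then $\mathbb E[\sigma_J\mid Z,X]=X_J/2$, so the reward is an independent fair coin. Under $do(X_J=x)$, it is an independent coin with mean $\frac12+\beta x$.

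Let $\mathcal P_j$ be the law of the learner's history and output in this process when $J=j$. Let $\mathcal P_0$ be the law when every reward is fair, and let $T_j$ count the rounds that set $X_j$. The chain rule for relative entropy gives

$$
\mathrm{KL}(\mathcal P_0,\mathcal P_j)=-\tfrac12\log(1-4\beta^2)\,\mathbb E_0T_j\le4\beta^2\,\mathbb E_0T_j .
$$

By Pinsker's inequality, Cauchy–Schwarz and $\sum_jT_j\le T$,

$$
\frac1r\sum_{j}\mathcal P_j\{\widehat\pi(1)=do(X_j=1)\}\le\frac1r+\beta\sqrt{\frac{2T}{r}}=\frac1r+\frac12 .
$$

The regret averaged over $J$ and the $h_j$ is therefore at least $(\frac12-o(1))\beta=\Omega(\sqrt{n/T})$. Some fixed instance has at least this regret. ∎
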